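\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\QQ{\mathbb Q}
\def\R{\mathbb R}
\def\BB{\mathbb B}
\def\NN{\mathcal N}
\def\EE{\mathcal E}
\def\e{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Grid}{Grid}

\begin{document}
\title{Optimal Rates for the Approximate Simple Regret\\ in Continuous Noisy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noisy optimization algorithm can be scored by the point it recommends, or by the best point it has evaluated. The second score is the Approximate Simple Regret ($ASR$). Astete-Morales, Cauwet and Teytaud showed, under a convergence hypothesis, that a modified Evolution Strategy has $ASR$ slope $-1/2-2/d$ on the noisy sphere in dimension $d$.

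We determine the best rate over all algorithms, with no such hypothesis. The optimal almost sure order of $ASR$ after $n$ evaluations is exactly $n^{-1-2/d}\log\log n$, and a comparison-based algorithm attains it. On the unit cube, the minimax expected $ASR$ is asymptotic to $C_d\,n^{-1-2/d}$, where $C_d$ is an explicit multiple of Zador's quantization constant. We obtain the exact constant for all regular parametric families with known optimal value. When the cumulative regret has slope $c$, the best $ASR$ slope is $-c-2/d$, and the earlier slope is the endpoint $c=1/2$. We also find the optimal slopes for smooth strongly convex functions and for bounded convex functions.
\end{abstract}

\section{Introduction}

Under noise, evaluating a good point is not the same as knowing that it is good. The \emph{Simple Regret} ($SR$) scores the point that an algorithm recommends. The \emph{Approximate Simple Regret} ($ASR$) scores the best point that it has evaluated, whether or not the algorithm can identify that point. The \emph{Robust Simple Regret} ($RSR$) scores the best stretch of consecutive recommendations. The last two come from benchmarking practice, and were named and analysed by Astete-Morales, Cauwet and Teytaud~\cite{ACT}. The distinction between best query and recommendation also matters in Bayesian optimization~\cite{KHL}.

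Theorem~2 of~\cite{ACT} shows that $ASR$ can flatter an algorithm. It adds ``fake'' offspring, which are evaluated and then ignored, to an Evolution Strategy (ES) on the noisy sphere. If the ES has $SR$ slope $-1/2$ and a step-size proportional to its distance to the optimum, then the $ASR$ slope becomes $-1/2-2/d$. These two properties are assumed there, and the proof bounds the slope from above only. The same paper gets $ASR$ slope $-1$ by evaluating the recommendations of Shamir's algorithm~\cite{Sha}. We know of no faster rate for this problem in the literature, and of no matching lower bound valid for all algorithms. The lower bounds for $SR$~\cite{Chen,PT,Sha} do not apply to $ASR$.

We show that the optimal slope is $-1-2/d$, which is better than both earlier slopes in every dimension. We then go beyond slopes. Theorems~\ref{thm:lower} and~\ref{thm:comp} give the exact almost sure order, and the whole trade-off with the cumulative regret. Theorem~\ref{thm:const} gives the exact constant in expectation. Theorems~\ref{thm:smooth} and~\ref{thm:convex} treat nonparametric classes.

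All our algorithms use the idea of fake search points from~\cite{ACT}. Combining it with a fast estimator suggests the exponent $-1-2/d$; most of the work lies in the lower bounds and in making the two sides meet. Our comparison-based estimator is adapted from Cauwet and Teytaud~\cite{CT}. The closest work to Theorem~\ref{thm:const} is on list estimation. Zlatanov et al.~\cite{ZGSR} identify the best list of $k$ estimates with a quantizer of the posterior and derive its $k^{-2/d}$ asymptotics, and lower bounds for lists are studied in~\cite{List}. In that problem the observation is given and the list is free. Here the list is also the experiment: its points are chosen adaptively, and they are the only source of data. One-shot optimization~\cite{MDRT} is the case without any feedback. Other borrowed techniques are credited where they are used.

\section{Framework and Regrets}

This section fixes the model and the regrets, and then states the limits that apply to every algorithm.

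\subsection{Continuous Noisy Optimization}

The dimension $d\ge1$ is fixed, and constants may depend on it. The domain is $D=[0,1]^d$. A fitness function $F$ has an optimum (a minimizer) $x^*\in D$. Evaluating the search point $x_n$ returns
\[
y_n=F(x_n)+w_n,
\]
where the $w_n$ are independent standard Gaussian variables. The \emph{history} at time $n$ consists of the random seed of the algorithm and of $(x_i,y_i)_{i\le n}$. The recommendation $\tilde x_n$ and the next search point $x_{n+1}$ are measurable functions of it. Search points lie in $D$ unless we say otherwise. The \emph{noisy sphere} is the case $F(x)=\|x-x^*\|^2$.

For a box $B$ with sides at most $2r$ and a real $N>0$, cut each side into $\max(1,\lfloor N^{1/d}\rfloor)$ equal parts. Let $\Grid(B,N)$ be the set of centres of the resulting boxes. It has at most $\max(1,N)$ points, and
\begin{equation}\label{eq:grid}
\dist(x,\Grid(B,N))^2\le 4d\,r^2N^{-2/d}\qquad\text{for all }x\in B .
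\end{equation}

\subsection{Regrets and slopes}

We use the three regrets of~\cite{ACT} and the Cumulative Regret ($CR$):
\begin{align*}
SR_n&=F(\tilde x_n)-F(x^*),&
ASR_n&=\min_{i\le n}F(x_i)-F(x^*),\\
RSR_n&=\min_{k\le n}\ \max_{k-\lfloor g(k)\rfloor<i\le k}SR_i,&
CR_n&=\sum_{i\le n}\bigl(F(x_i)-F(x^*)\bigr).
\end{align*}
All indices are positive, and the window $g(k)\ge1$ is bounded by a polynomial in $\log k$. The \emph{slope} of a regret $R$ is $s(R)=\limsup_n\log R_n/\log n$.

\subsection{General results: how optimistic $ASR$ and $RSR$ can be}

\begin{theorem}[Lower bounds for all algorithms]\label{thm:lower}
Consider any algorithm on the noisy sphere. For Lebesgue-almost every $x^*\in D$, the following hold almost surely (a.s.).
\begin{enumerate}
\item[(i)] $\displaystyle\limsup_{n\to\infty}\frac{n^{1+2/d}\,ASR_n}{\log\log n}>0$.
\item[(ii)] $s(CR)\ge\frac12$, $\ s(SR)\ge-s(CR)$, and
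\[
\min\bigl(s(ASR),s(RSR)\bigr)\ge-s(CR)-\frac2d .
\]
\end{enumerate}
Part (ii) remains true when search points may lie anywhere in $\R^d$.
\end{theorem}
\begin{proof} See the supplementary material. \end{proof}

A null set of optima has to be excluded, since an algorithm can enumerate any countable set. The first two inequalities in (ii) are pathwise forms of known phenomena~\cite{Sha,BMS}.

\begin{remark}
The proof of Theorem~2 in~\cite{ACT} works with search points at distance $n^{-1/4+o(1)}$ from the optimum after $n$ evaluations. Such a run has $s(CR)\le1/2$. Part (ii) then gives $s(ASR)\ge-1/2-2/d$ for almost every optimum, which is the converse of the inequality proved there.
\end{remark}

\section{Comparison-Based Algorithms}

Like an ES, the algorithm of this section uses fitness values only through comparisons. It does not know its budget in advance.

\subsection{Comparisons followed by a grid}

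Algorithm~\ref{alg:comp} estimates each coordinate of $x^*$ by inverting a comparison frequency, as in~\cite{CT}. It then covers a confidence box with fake search points. Below, $\Phi$ is the standard Gaussian distribution function, $(e_i)$ is the standard basis, and
\[
\ell_k=\max\{\lfloor g(j)\rfloor:\ j\le(2d+1)2^{k+1}\}.
\]

\begin{algorithm}[H]
\caption{Comparisons and grids, with parameter $c\in[1/2,1]$.}\label{alg:comp}
\begin{algorithmic}[1]
\State {\bf Initialize:} $\hat x\gets$ centre of $D$, $B_0\gets D$
\For{epoch $k=1,2,\dots$}
\State $m\gets2^k$, \ $h\gets\frac12m^{(c-1)/2}$, \ $r_k\gets5m^{-c/2}\sqrt{\log(k+1)}$
\State $z\gets$ projection of $\hat x$ on $[h,1-h]^d$
\For{$i=1,\dots,d$}
\State {\bf Compare} fresh evaluations of $z+he_i$ and $z-he_i$, $m$ times
\State $p_i\gets$ fraction of comparisons in which the first value is smaller
\State $\hat x_i\gets$ the $t\in[0,1]$ minimizing $|\Phi(2\sqrt2\,h(t-z_i))-p_i|$
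\EndFor
\State $B_k\gets D\cap(\hat x+[-r_k,r_k]^d)$
\State {\bf Evaluate} each point of $\Grid(B_k,m)$ and discard the values
\State {\bf Recommend}, throughout epoch $k$, the points of $\Grid(B_{k-1},m/\ell_k)$ in cyclic order, each for $\ell_k$ consecutive evaluations
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Approximate Simple Regret: $s(ASR)=-1-2/d$}

\begin{theorem}[Optimal almost sure rates]\label{thm:comp}
Run Algorithm~\ref{alg:comp} on the noisy sphere. For every $x^*\in D$, a.s.,
\[
ASR_n=O(n^{-c-2/d}\log\log n)\quad\text{and}\quad SR_n=O(n^{-c}\log\log n).
\]
For almost every $x^*\in D$, a.s.,
\[
s(CR)=c,\qquad s(SR)=-c,\qquad s(ASR)=s(RSR)=-c-\frac2d .
\]
\end{theorem}

With $c=1$ we get $ASR_n=O(n^{-1-2/d}\log\log n)$. By Theorem~\ref{thm:lower}(i), no algorithm can replace this $O$ by $o$.

\begin{proof}
Condition on the history before epoch $k$. The difference of two compared values has law $\NN(4h(z_i-x_i^*),2)$. Hence $p_i$ is an average of $m$ independent Bernoulli variables with mean $\Phi(2\sqrt2\,h(x^*_i-z_i))$. By Hoeffding's inequality, it is within $\sqrt{\log(k+1)/m}$ of its mean, except with probability $2(k+1)^{-2}$.

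For $t\in[0,1]$ we have $|2\sqrt2\,h(t-z_i)|\le\sqrt2$. On this interval, the derivative of $t\mapsto\Phi(2\sqrt2\,h(t-z_i))$ is therefore at least $2h/(\mathrm e\sqrt\pi)>m^{(c-1)/2}/5$. Projecting $p_i$ on the range of this map does not move it away from its mean. So $|\hat x_i-x^*_i|\le r_k$, except with probability $2(k+1)^{-2}$. By the Borel--Cantelli lemma, a.s.\ $x^*\in B_k$ for all large $k$. We work on this event.

Epoch $k$ contains at least $2^{k+1}$ evaluations and ends by time $(2d+1)2^{k+1}$. If $n$ belongs to epoch $k+1$, then $n=\Theta(2^k)$. For large $k$, Eq.~\eqref{eq:grid} gives $ASR_n\le4d\,r_k^22^{-2k/d}$, and $\tilde x_n\in B_k$ gives $SR_n\le4d\,r_k^2$. These are the first two claims.

For large $k$, every point of $\Grid(B_{k-1},2^k/\ell_k)$ is recommended for a full window during epoch $k$. After that epoch, $RSR_n\le4d\,r_{k-1}^2(\ell_k/2^k)^{2/d}$. Since $\ell_k$ is at most polynomial in $k$, we get $s(RSR)\le-c-2/d$.

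The search points of epoch $k$ are within $O(h+r_{k-1}+r_k)$ of $x^*$. They add $O(m^c+m^{1-c}\log(k+1))$ to the cumulative regret, so $s(CR)\le c$. Theorem~\ref{thm:lower}(ii) now gives $-c\ge s(SR)\ge-s(CR)\ge-c$, and then the equalities for $ASR$ and $RSR$.
\end{proof}

\section{Model-Based Algorithms}

We turn to the expected $ASR$. From now on the algorithm may know the budget $n$. In this setting the iterated logarithm disappears, and the leading constant can be computed.

\subsection{Regular families}

Let $\Theta\subset\R^p$, $p\ge d$, be compact and convex with nonempty interior. Let $J$ be the projection on the first $d$ coordinates, and assume $J\Theta\subset D$. The optimum of $F_\theta$ will be $J\theta$. The other coordinates of $\theta$ describe the unknown shape of the function.

\begin{definition}
A family $(F_\theta)_{\theta\in\Theta}$ is \emph{regular} if $(\theta,x)\mapsto F_\theta(x)$ is $C^2$ on a neighbourhood of $\Theta\times D$, and there are $\kappa>0$ and a uniform distribution $\nu$ on a finite subset of $D$ such that, for all $\theta,\theta'\in\Theta$:
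\begin{enumerate}
\item[(R1)] $F_\theta$ and $\nabla_xF_\theta$ vanish at $J\theta$, the matrix $H_\theta=\frac12\nabla_x^2F_\theta(J\theta)$ satisfies $H_\theta\succeq\kappa I$, and $F_\theta(x)\ge\kappa\|x-J\theta\|^2$ on $D$;
\item[(R2)] $\int(F_\theta-F_{\theta'})^2\,d\nu\ge\kappa\|\theta-\theta'\|^2$.
\end{enumerate}
\end{definition}

Convexity is not required. The sphere is regular, with $\Theta=D$. So is the family $(x-x^*)^\top A(x-x^*)$, with both $x^*\in D$ and $I\preceq A\preceq\lambda I$ unknown ($\lambda>1$). In both cases (R2) holds on $\{0,\frac12,1\}^d$, because values on this set determine the coefficients of a quadratic polynomial, and $\theta$ is a Lipschitz function of those coefficients.

Write $\dot F_\theta=\nabla_\theta F_\theta$. For a finite measure $\xi$ on $D$, put
\[
M_\theta(\xi)=\int\dot F_\theta\dot F_\theta^\top d\xi,\qquad
\psi(\theta,\xi)=\det\bigl(H_\theta\,JM_\theta(\xi)^{-1}J^\top\bigr)^{1/d}.
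\]
Let $\Psi(\theta)$ be the infimum of $\psi(\theta,\xi)$ over probability measures $\xi$ with $M_\theta(\xi)$ invertible. This is the classical $D$-optimality criterion of experimental design for the parameter $J\theta$~\cite{Puk}, weighted by the Hessian.

Zador's constant is
\[
Z_d=\lim_{N\to\infty}N^{2/d}\inf_{|A|\le N}\int_{[0,1]^d}\dist(z,A)^2\,dz .
\]
It is finite and positive, with $Z_1=1/12$ and $Z_2=5/(18\sqrt3)$~\cite{GL}. We define
\begin{equation}\label{eq:Cd}
C_d=2\pi Z_d\Bigl(1+\frac2d\Bigr)^{2+d/2}\Bigl(1+\frac d2\Bigr)^{2/d}.
\end{equation}

\subsection{Optimal design followed by quantization}

Algorithm~\ref{alg:model} spends a fraction $t=d/(d+2)$ of its budget on estimation, and the rest on fake search points. For a tolerance $\e$, it uses a finite list $\Xi$ of nearly optimal designs, and nearly optimal $N$-point quantizers $A(\Sigma,N)$ of $\NN(0,\Sigma)$. These are provided by Lemmas~\ref{lem:design} and~\ref{lem:quant} in the supplementary material.

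\begin{algorithm}[H]
\caption{Design and quantization, with budget $n$.}\label{alg:model}
\begin{algorithmic}[1]
\State {\bf Pilot:} evaluate each point of the support of $\nu$ exactly $\lceil n^{3/4}\rceil$ times. Let $\bar\theta\in\Theta$ be a least squares estimate.
\State {\bf Design:} choose $\xi\in\Xi$ minimizing $\psi(\bar\theta,\xi)$. Evaluate each point $x$ of its support $\lceil tn\,\xi(\{x\})\rceil$ times.
\State {\bf Estimate:} with sums over the evaluations of the design step, set
\[
\mathcal I=\sum_i\dot F_{\bar\theta}(x_i)\dot F_{\bar\theta}(x_i)^\top,\qquad
\hat\theta=\bar\theta+\mathcal I^{-1}\sum_i\dot F_{\bar\theta}(x_i)\bigl(y_i-F_{\bar\theta}(x_i)\bigr).
\]
\State $H\gets H_{\bar\theta}$, \ $\Sigma\gets nH^{1/2}J\mathcal I^{-1}J^\top H^{1/2}$, \ $N\gets\lfloor(1-t)n-n^{4/5}\rfloor$
\State {\bf Cover:} for each $a\in A(\Sigma,N)$, evaluate the projection of $J\hat\theta+(nH)^{-1/2}a$ on $D$, in the norm $\|H^{1/2}\cdot\|$.
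\end{algorithmic}
\end{algorithm}

\subsection{Approximate Simple Regret: the exact constant}

\begin{theorem}[Exact asymptotics of the optimal $ASR$]\label{thm:const}
Consider a regular family.
\begin{enumerate}
\item[(i)] For every probability density $\mu$ on $\Theta$ and every sequence of algorithms,
\[
\liminf_{n\to\infty}\ n^{1+2/d}\int\E_\theta[ASR_n]\,\mu(\theta)\,d\theta\ \ge\ C_d\int\Psi(\theta)\mu(\theta)\,d\theta .
\]
\item[(ii)] Algorithm~\ref{alg:model}, with a tolerance tending to $0$ slowly enough, satisfies
\[
n^{1+2/d}\,\E_\theta[ASR_n]\le C_d\Psi(\theta)+o(1)\quad\text{uniformly in }\theta\in\Theta .
\]
\end{enumerate}
Consequently, the optimal expected $ASR$ is asymptotic to $C_d(\int\Psi\mu)\,n^{-1-2/d}$ under the prior $\mu$, and to $C_d(\max_\Theta\Psi)\,n^{-1-2/d}$ in the worst case.
\end{theorem}
\begin{proof} See the supplementary material. \end{proof}

\begin{corollary}[Noisy sphere]
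On the noisy sphere,
\[
\lim_{n\to\infty}\ n^{1+2/d}\inf_{\text{algorithms}}\ \sup_{x^*\in D}\E[ASR_n]=C_d .
\]
In particular $C_1=27\sqrt3\,\pi/8$ and $C_2=80\pi/(9\sqrt3)$.
\end{corollary}
\begin{proof}
Here $H_\theta=J=I$ and $M_\theta(\xi)=4\int(x-\theta)(x-\theta)^\top d\xi(x)$. The uniform distribution on the vertices of $D$ gives $M_\theta\succeq I$, so $\Psi\le1$. At the centre of $D$, every design has $\operatorname{tr}M_\theta\le d$, hence $\det M_\theta\le1$. Thus $\max\Psi=1$.
\end{proof}

\begin{remark}
A search point very close to the optimum carries almost no information on $\theta$, and a distant one cannot improve $ASR$. Giving a fraction $t$ of the budget to distant points leads to a regret proportional to $t^{-1}(1-t)^{-2/d}$, which is smallest at $t=d/(d+2)$. Part (i) shows that no adaptive scheme does better than this split.
\end{remark}

\section{Algorithms for Convex Functions}

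For a class $\mathcal F$ of fitness functions, let $ASR_n^*(\mathcal F)$ be the infimum over algorithms of $\sup_{F\in\mathcal F}\E[ASR_n]$.

\subsection{Stochastic Gradient Descent adapted for $ASR$}

Fix $\beta\ge2$. Let $\mathcal S_\beta$ be the class of $1$-strongly convex functions on $\R^d$ with $3$-Lipschitz gradient and optimum in $D$ that are $\lceil\beta\rceil-1$ times differentiable and satisfy
\[
|F(z)-T_xF(z)|\le2\|z-x\|^\beta\qquad\text{for all }x,z .
\]
Here $T_xF$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x$. For this class, search points may lie anywhere in $\R^d$. The optimal $SR$ has order $n^{-(\beta-1)/\beta}$~\cite{PT,APT}; see~\cite{Zhang} for the role of the dimension. We surround the output of the gradient method of~\cite{APT} by grids at all scales.

\begin{theorem}[Smooth strongly convex functions]\label{thm:smooth}
There are constants $K_1,K_2>0$, depending on $d$ and $\beta$, such that for large $n$,
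\[
K_1\,n^{-\frac{\beta-1}\beta-\frac2d}\le ASR^*_n(\mathcal S_\beta)\le K_2\,n^{-\frac{\beta-1}\beta-\frac2d}.
\]
\end{theorem}
\begin{proof} See the supplementary material. \end{proof}

\begin{remark}
For $\beta=2$ the slope is $-1/2-2/d$. The slope obtained conditionally on the sphere in~\cite{ACT} is thus attainable uniformly over $\mathcal S_2$, and it is optimal on that class.
\end{remark}

\subsection{Cutting planes adapted for $ASR$}

Let $\mathcal C$ be the class of continuous convex functions from $D$ to $[0,1]$. The location of the optimum can no longer be estimated at any uniform rate. Instead, we cut the domain until the function is flat near the centre of what remains, and run Random Search there. Cutting with noisy values follows Nemirovski and Yudin~\cite{NY} and Agarwal et al.~\cite{AFHKR}.

\begin{theorem}[Bounded convex functions]\label{thm:convex}
There are constants $K_1,K_2>0$, depending on $d$, such that for large $n$,
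\[
K_1\,n^{-\frac12-\frac1d}\le ASR^*_n(\mathcal C)\le K_2\,n^{-\frac12-\frac1d}\log n .
\]
\end{theorem}
\begin{proof} See the supplementary material. \end{proof}

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lccl@{}}\toprule
Problem & $SR$ & $ASR$ & Result for $ASR$\\ \midrule
Sphere & $-1$ & $-1-\frac2d$ & a.s., exact order\\
Sphere, $s(CR)=c\in[\frac12,1]$ & $-c$ & $-c-\frac2d$ & a.s., exact slope\\
Regular families & $-1$ & $-1-\frac2d$ & expectation, exact constant\\
$\mathcal S_\beta$ & $-\frac{\beta-1}\beta$ & $-\frac{\beta-1}\beta-\frac2d$ & expectation, exact order\\
$\mathcal C$ & $-\frac12$ & $-\frac12-\frac1d$ & expectation, up to $\log n$\\ \bottomrule
\end{tabular}
\caption{Optimal slopes over all algorithms. The $SR$ column is given for comparison.}\label{tab}
\end{table}

\section{Conclusion}

Table~\ref{tab} collects the optimal slopes. Each entry of the $ASR$ column comes with an algorithm and with a lower bound for all algorithms.

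\textbf{Approximations of $SR$.} On the sphere, the best $ASR$ and $RSR$ slopes are exactly $2/d$ below the best $SR$ slope. This holds at every level of cumulative regret. A single algorithm attains the three optimal slopes together.

\textbf{Testbeds.} Algorithm~\ref{alg:model} is asymptotically optimal for $ASR$ while ignoring the outcome of a fraction $2/(d+2)$ of its evaluations. In dimension two, this is half of the budget.

\textbf{Further work.} A factor $\log n$ remains in Theorem~\ref{thm:convex}. The constant of Theorem~\ref{thm:const} requires Gaussian noise and a known optimal value. If that value is unknown, fake points become informative, and we do not know the constant.

\section*{Supplementary material}

All the lower bounds use the following standard change of measure.

\begin{lemma}[Change of fitness function]\label{lem:change}
Let $u$ be a random parameter, independent of the seed and of the noise. Let $\PP$ and $\QQ$ be the joint laws of $u$ and the history at time $n$ when the evaluations come from $F_u$ and from $F'_u$, respectively. Put
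\[
V_n=\sum_{i\le n}\bigl(F_u(x_i)-F'_u(x_i)\bigr)^2 .
\]
Every event $\EE\subset\{V_n\le v\}$ satisfies
\[
\PP(\EE)^2\le\mathrm e^v\,\QQ(\EE)\quad\text{and}\quad\QQ(\EE)^2\le\mathrm e^v\,\PP(\EE).
\]
If $V_n\le v$ always, the total variation distance between $\PP$ and $\QQ$ is at most $\sqrt{\mathrm e^v-1}$.
\end{lemma}
\begin{proof}
Let $\Delta_i=F_u(x_i)-F_u'(x_i)$ and $w_i=y_i-F'_u(x_i)$. The likelihood ratio is $\Lambda=d\PP/d\QQ=\exp(\sum_i\Delta_iw_i-V_n/2)$. Under $\QQ$, given $u$ and the past, $\Delta_i$ is fixed and $w_i$ is standard Gaussian. Successive conditioning gives
\[
\E_\QQ[\Lambda^2\mathrm e^{-V_n}]=\E_\QQ\prod_{i\le n}\exp(2\Delta_iw_i-2\Delta_i^2)=1 .
\]
By Cauchy--Schwarz, $\PP(\EE)^2\le\QQ(\EE)\,\E_\QQ[\Lambda^2\mathbf 1_\EE]\le\mathrm e^v\QQ(\EE)$. The second inequality follows by symmetry. The last claim follows from $\E_\QQ(\Lambda-1)^2\le\mathrm e^v-1$.
\end{proof}

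\subsection*{Proof of Theorem~\ref{thm:lower}}

Draw $x^*$ uniformly in $D$, and let $\PP$ be the joint law of $x^*$ and the run. By Fubini's theorem, it suffices to prove the claims $\PP$-a.s.

For an integer $q\ge1$, divide $D$ into $q^d$ cubes of side $1/q$. Let $x^\circ$ be the centre of the cube containing $x^*$. Let $\QQ_q$ be the joint law when the evaluations come from $\|x-x^\circ\|^2$. Under both laws, regrets are computed with $\|x-x^*\|^2$.

Under $\QQ_q$, given $x^\circ$ and the history, $x^*$ is uniform in its cube. So every set $A$ of at most $N$ points determined by the history satisfies
\begin{equation}\label{eq:vol}
\QQ_q\bigl(\dist(x^*,A)\le r\bigr)\le N(2rq)^d .
\end{equation}
Put $a=x^\circ-x^*$, so that $\|a\|^2\le d/(4q^2)$. The two fitness functions differ by $2\langle x-x^*,a\rangle-\|a\|^2=\langle2x-x^*-x^\circ,a\rangle$. The first expression gives, for arbitrary search points,
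\begin{equation}\label{eq:V1}
V_n\le\frac{2d\,CR_n}{q^2}+\frac{d^2n}{8q^4}.
\end{equation}
The second gives, for search points in $D$,
\begin{equation}\label{eq:V2}
V_n\le d^2n/q^2 .
\end{equation}

\paragraph{Part (i).} We exhibit disjoint events whose probabilities have a divergent sum, in the spirit of the iterated logarithm lower bound for sequential tests~\cite{Far}.

Let $a_n=n^{-1-2/d}\log\log n$, and suppose that $\PP(ASR_n/a_n\to0)=2\alpha>0$. Choose $\gamma>0$ with $(2d\sqrt\gamma)^d<\alpha^2/(2\mathrm e)$. Let $n_k=k!$. There is $k_0\ge3$ such that the decreasing events
\[
\EE_k=\{ASR_{n_j}\le\gamma a_{n_j}\text{ for all }k_0\le j\le k\},\qquad k\ge k_0,
\]
all have $\PP$-probability at least $\alpha$.

For $k>k_0$ take $q=\lceil d\sqrt{n_k/\log k}\,\rceil$. By Eq.~\eqref{eq:V2}, $V_{n_k}\le\log k$ and $V_{n_{k-1}}\le(\log k)/k\le1$. Lemma~\ref{lem:change} at time $n_{k-1}$ gives $\QQ_q(\EE_{k-1})\ge\alpha^2/\mathrm e$. Since $\log\log n_k\sim\log k$, Eq.~\eqref{eq:vol} gives
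\[
\QQ_q(\EE_k)\le n_k\bigl(2q\sqrt{\gamma a_{n_k}}\bigr)^d\longrightarrow(2d\sqrt\gamma)^d .
\]
Hence $\QQ_q(\EE_{k-1}\setminus\EE_k)\ge\alpha^2/(2\mathrm e)$ for large $k$. Lemma~\ref{lem:change} at time $n_k$ now yields
\[
\PP(\EE_{k-1}\setminus\EE_k)\ge\frac{\alpha^4}{4\mathrm e^2k}.
\]
These events are disjoint and $\sum1/k=\infty$, which is a contradiction.

\paragraph{Part (ii).} Fix rationals $c\ge1/2$ and $\e>0$. Let $A_n$ be a set of at most $N_n$ points determined by the history at time $n$, where $N_n$ is deterministic. Consider
\[
\EE=\{CR_n\le n^c,\ \dist(x^*,A_n)^2\le n^{-c-\e}N_n^{-2/d}\},
\]
and take $q=\lceil n^{c/2}\rceil$. Eq.~\eqref{eq:vol} gives $\QQ_q(\EE)\le4^dn^{-\e d/2}$. Eq.~\eqref{eq:V1} gives $V_n\le2d+d^2/8$ on $\EE$. By Lemma~\ref{lem:change}, $\PP(\EE)=O(n^{-\e d/4})$, which is summable over powers of two. So a.s., for all such $c,\e$ and all large enough powers of two $n$,
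\begin{equation}\label{eq:impl}
CR_n\le n^c\ \Longrightarrow\ \dist(x^*,A_n)^2>n^{-c-\e}N_n^{-2/d}.
\end{equation}

First let $A_n$ consist of the mean of $x_1,\dots,x_n$, and take $c=1/2$. By convexity, $\dist(x^*,A_n)^2\le CR_n/n$. Then Eq.~\eqref{eq:impl} forces $CR_n>n^{1/2-\e}$, so $s(CR)\ge1/2$.

Next take any rational $c>s(CR)$; if $s(CR)=\infty$ there is nothing to prove. The premise of Eq.~\eqref{eq:impl} holds for all large $n$. Apply it to the sets $\{\tilde x_n\}$, $\{x_1,\dots,x_n\}$ and $\{\tilde x_1,\dots,\tilde x_n\}$. Their squared distances to $x^*$ are, respectively, $SR_n$, $ASR_n$, and at most $RSR_n$. Letting $c\downarrow s(CR)$ and $\e\downarrow0$ completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:const}}

We begin with three consequences of regularity. For interior $\theta$, differentiating (R2) gives $M_\theta(\nu)\succeq\kappa I$. Also, $\theta'\mapsto F_{\theta'}(J\theta)$ is nonnegative and vanishes at $\theta$, so its gradient there is zero. By continuity, on all of $\Theta$,
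\begin{equation}\label{eq:reg}
M_\theta(\nu)\succeq\kappa I,\qquad\dot F_\theta(J\theta)=0 .
\end{equation}
Finally, (R1) and Taylor's formula give
\begin{equation}\label{eq:taylor}
F_\theta(x)=(1+o(1))\,\|H_{\theta'}^{1/2}(x-J\theta)\|^2
\end{equation}
uniformly as $\|x-J\theta\|+\|\theta-\theta'\|\to0$.

\begin{lemma}[Nearly optimal designs]\label{lem:design}
The function $\Psi$ is positive and continuous. For $0<\e<1/2$, there is a finite set $\Xi$ of finitely supported probability measures such that, for every $\theta$, we have $M_\theta(\xi)\succeq\e\kappa I$ for all $\xi\in\Xi$, and $\min_{\xi\in\Xi}\psi(\theta,\xi)\le(1+2\e)\Psi(\theta)$.
\end{lemma}
\begin{proof}
The matrices $M_\theta(\xi)$ are uniformly bounded, so $\Psi$ is positive. It is bounded because $\Psi\le\psi(\cdot,\nu)$.

Let $\Psi_\e$ be the infimum restricted to the designs $(1-\e)\xi+\e\nu$. Their matrices dominate both $\e\kappa I$ and $(1-\e)M_\theta(\xi)$. The first bound makes their criteria equicontinuous in $\theta$, so $\Psi_\e$ is continuous. The second gives $\Psi\le\Psi_\e\le\Psi/(1-\e)$. Thus $\Psi$ is a uniform limit of continuous functions.

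For each $\theta$, one of these designs has criterion strictly below $(1+2\e)\Psi(\theta)$. By Carath\'eodory's theorem we may take it finitely supported. The strict inequality persists in a neighbourhood of $\theta$, and finitely many such neighbourhoods cover $\Theta$.
\end{proof}

We use Zador's theorem in the following form~\cite[Theorem~6.2]{GL}. If $f\ge0$ on $\R^d$ and $\int(1+\|z\|^3)f(z)\,dz<\infty$, then
\[
\lim_{N\to\infty}N^{2/d}\inf_{|A|\le N}\int\dist(z,A)^2f(z)\,dz=Z_d\Bigl(\int f^{d/(d+2)}\Bigr)^{(d+2)/d}.
\]
For the density $\varphi_\Sigma$ of $\NN(0,\Sigma)$, the right side equals $\Gamma_d(\det\Sigma)^{1/d}$, where $\Gamma_d=2\pi Z_d(1+2/d)^{1+d/2}$. Eq.~\eqref{eq:Cd} can be written
\begin{equation}\label{eq:split}
C_d=\Gamma_d\min_{0<t<1}t^{-1}(1-t)^{-2/d},
\end{equation}
and the minimum is attained at $t=d/(d+2)$.

\begin{lemma}[Uniform Gaussian quantization]\label{lem:quant}
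Let $\mathcal K$ be a compact set of positive definite $d\times d$ matrices, and let $0<\e<1$. There are $T,\eta,N_0>0$ such that the following hold for all $\Sigma\in\mathcal K$ and $N\ge N_0$, with $G\sim\NN(0,\Sigma)$.
\begin{enumerate}
\item[(a)] Every set $A$ of at most $N$ points satisfies
\[
\E\min\bigl(N^{2/d}\dist(G,A)^2,T\bigr)\ge(1-\e)\Gamma_d(\det\Sigma)^{1/d}.
\]
\item[(b)] There is a set $A=A(\Sigma,N)$ of at most $N$ points, containing $0$, such that for all $\|\rho\|\le\eta$,
\[
N^{2/d}\,\E\dist(G+\rho,A)^2\le(1+\e)\Gamma_d(\det\Sigma)^{1/d}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness, it suffices to treat $\Sigma$ in a small neighbourhood of a fixed $\Sigma_0$. Let $\delta>0$ be small in terms of $\e$ and $d$. We take the neighbourhood small enough that $(\det\Sigma/\det\Sigma_0)^{1/d}\in[1-\delta,1+\delta]$.

(a) Choose a cube $B$ so large that Zador's limit for $\varphi_{\Sigma_0}\mathbf 1_B$ is at least $(1-\delta)\Gamma_d(\det\Sigma_0)^{1/d}$. For $\Sigma$ near $\Sigma_0$ we have $\varphi_\Sigma\ge(1-\delta)\varphi_{\Sigma_0}$ on $B$. Let $A'=A\cup\Grid(B,\delta N)$, which has at most $(1+\delta)N$ points for large $N$. By Eq.~\eqref{eq:grid}, there is $T$, depending only on $B$ and $\delta$, such that
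\[
N^{2/d}\dist(z,A')^2\le\min\bigl(N^{2/d}\dist(z,A)^2,T\bigr)\qquad(z\in B).
\]
Integrate over $B$ and apply Zador's theorem to $\varphi_{\Sigma_0}\mathbf 1_B$. For large $N$, uniformly in $A$, the expectation in (a) is at least $(1-\delta)^3(1+\delta)^{-2/d}\Gamma_d(\det\Sigma_0)^{1/d}$.

(b) Let $\Sigma'=(1+\delta)\Sigma_0$. When $\Sigma\prec\Sigma'$, completing the square gives
\[
\sup_z\frac{\varphi_\Sigma(z-\rho)}{\varphi_{\Sigma'}(z)}
=\Bigl(\frac{\det\Sigma'}{\det\Sigma}\Bigr)^{1/2}\exp\Bigl(\tfrac12\rho^\top(\Sigma'-\Sigma)^{-1}\rho\Bigr).
\]
This is at most $(1+\delta)^d$ for $\Sigma$ near $\Sigma_0$ and $\rho$ small. Take for $A$ the origin together with an asymptotically optimal set of $N-1$ points for $\varphi_{\Sigma'}$. For large $N$, the left side of (b) is at most $(1+\delta)^{d+2}\Gamma_d(\det\Sigma_0)^{1/d}$.
\end{proof}

\paragraph{Part (i).} We localize as in the H\'ajek--Le~Cam theory~\cite{vdV}. Fix $0<\e<1$ and put $\tau^2=2/(\e\kappa)$. As $\theta$ and the probability measure $\xi$ vary, the matrices
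\[
H_\theta^{1/2}J\bigl(\tau^{-2}I+M_\theta(\xi)\bigr)^{-1}J^\top H_\theta^{1/2}
\]
stay in a compact set of positive definite matrices. Take $T$ from Lemma~\ref{lem:quant} for this set, and let $T'=T\e^{-2/d}$. Define
\[
L_n=\min(n^{1+2/d}ASR_n,T'),
\]
and let $R_n(\theta)=\E_\theta L_n$ on $\Theta$ and $R_n=0$ outside $\Theta$.

Fix an interior point $\theta_0$ of $\Theta$. Write $x_0=J\theta_0$, $H=H_{\theta_0}$ and $M=M_{\theta_0}$. Let $\theta=\theta_0+u/\sqrt n$ with $u\sim\NN(0,\tau^2I)$. The event $\|u\|\le\log n$ has probability $1-o(1)$, and it implies $\theta\in\Theta$ for large $n$.

\emph{Step 1: only near points count.} Call a search point \emph{near} if it is within $n^{-1/4}$ of $x_0$. Let $\omega$ be the fraction of the $n$ search points that are near. Put
\begin{align*}
A_n&=\{\sqrt n\,H^{1/2}(x_i-x_0):\ x_i\text{ near}\},\\
L_n'&=\min\bigl(n^{2/d}\dist(H^{1/2}Ju,A_n)^2,\,T'\bigr),
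\end{align*}
where the distance to the empty set is infinite. Suppose $\|u\|\le\log n$. If $L_n<T'$, then by (R1) the best search point is within $O(n^{-1/2})$ of $J\theta$. It is therefore near, and Eq.~\eqref{eq:taylor} gives $L_n\ge(1-o(1))L_n'$ uniformly. If $L_n=T'$, this inequality is trivial.

\emph{Step 2: a linear model.} Let $\QQ$ be the joint law of $u$ and the history when evaluations come from $F_{\theta_0}+\langle\dot F_{\theta_0},u\rangle/\sqrt n$. For $\|u\|\le\log n$, this function differs from $F_\theta$ by $O(\log^2n/n)$ on $D$, so $V_n=O(\log^4n/n)$. Apply the total variation bound of Lemma~\ref{lem:change} for each such $u$. As $L'_n$ is bounded, we get
\begin{equation}\label{eq:lin}
\E\,R_n(\theta_0+u/\sqrt n)\ge\E_\QQ L_n'-o(1).
\end{equation}

\emph{Step 3: only the other points inform.} Let $\xi_n$ be the empirical distribution of the search points. Under $\QQ$, the likelihood of the history, as a function of $u$, is proportional to
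\[
\exp\Bigl(-\tfrac12\sum_i\bigl(y_i-F_{\theta_0}(x_i)-\langle\dot F_{\theta_0}(x_i),u\rangle/\sqrt n\bigr)^2\Bigr),
\]
because the rule for choosing search points does not involve $u$. So the posterior of $u$ is Gaussian, with covariance $S=(\tau^{-2}I+M(\xi_n))^{-1}$.

By Eq.~\eqref{eq:reg}, for large $n$ the near points contribute at most $\frac12\e\kappa I$ to $M(\xi_n)$. Let $\xi'$ be the restriction of $\xi_n$ to the other points, plus $\e\nu$. Its mass is $1-\omega+\e$, and $S^{-1}\preceq M(\xi')$. The posterior covariance $\Sigma$ of $H^{1/2}Ju$ therefore satisfies
\[
(\det\Sigma)^{1/d}\ge\psi(\theta_0,\xi')\ge\frac{\Psi(\theta_0)}{1-\omega+\e}.
\]

\emph{Step 4: quantization of the posterior.} Condition on the history, which fixes $\omega$ and $A_n$. Let $N=\lceil(\omega+\e)n\rceil$. Then $|A_n|\le N$, and $\e n\le N\le(\omega+2\e)n$ for large $n$. By the choice of $T'$,
\[
L_n'\ge(n/N)^{2/d}\min\bigl(N^{2/d}\dist(H^{1/2}Ju,A_n)^2,T\bigr).
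\]
Subtract the posterior mean and apply Lemma~\ref{lem:quant}(a):
\[
\E_\QQ[L_n'\mid\text{history}]\ge\frac{(1-\e)\Gamma_d\Psi(\theta_0)}{(1-\omega+\e)(\omega+2\e)^{2/d}}
\ge\frac{(1-\e)\,C_d\Psi(\theta_0)}{(1+3\e)^{1+2/d}}.
\]
The last step uses Eq.~\eqref{eq:split} and $(1-\omega+\e)+(\omega+2\e)=1+3\e$. By Eq.~\eqref{eq:lin}, the right side is a lower bound for $\liminf_n\E\,R_n(\theta_0+u/\sqrt n)$.

\emph{Step 5: averaging.} Draw $\theta_0$ with density $\mu$, independently of $u$. It is a.s.\ interior to $\Theta$. By continuity of translations in $L^1$, the law of $\theta_0+u/\sqrt n$ tends to $\mu$ in total variation. Since $0\le R_n\le T'$, Fatou's lemma gives
\[
\liminf_n\int R_n\,\mu\ge\frac{1-\e}{(1+3\e)^{1+2/d}}\,C_d\int\Psi\mu .
\]
Use $L_n\le n^{1+2/d}ASR_n$ and let $\e\to0$.

\paragraph{Part (ii).} Fix $0<\e<1/2$ and take $\Xi$ from Lemma~\ref{lem:design}. All estimates below are uniform in $\theta$. The pilot and design steps use $tn+O(n^{3/4})$ evaluations, so the budget is respected for large $n$. We have $\mathcal I\succeq tnM_{\bar\theta}(\xi)\succeq tn\e\kappa I$ and $\|\mathcal I\|=O(n)$. Hence $\Sigma$ stays in a fixed compact set of positive definite matrices, for which we take the sets of Lemma~\ref{lem:quant}(b). Moreover,
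\begin{equation}\label{eq:det}
(\det\Sigma)^{1/d}\le(1+2\e)\Psi(\bar\theta)/t .
\end{equation}

Let $\bar w$ be the vector of averaged noises of the pilot step. By (R2) and the definition of least squares,
\[
\sqrt\kappa\,\|\bar\theta-\theta\|\le\|F_{\bar\theta}-F_\theta\|_{L^2(\nu)}\le2\|\bar w\|_{L^2(\nu)}.
\]
So $\|\bar\theta-\theta\|\le n^{-1/3}$, except with probability $\exp(-\Omega(n^{1/12}))$. Condition on a pilot outcome with this property. Taylor's formula in $\theta$ gives
\[
\hat\theta-\theta=\mathcal I^{-1}\sum_i\dot F_{\bar\theta}(x_i)\,w_i+O(n^{-2/3}),
\]
where the remainder is determined by $\theta$ and the pilot. Therefore
\[
Y=\sqrt n\,H^{1/2}J(\theta-\hat\theta)
\]
has conditional law exactly $\NN(\rho,\Sigma)$, with $\|\rho\|=O(n^{-1/6})$. In particular $\|Y\|\le n^{1/4}$, except with probability $\exp(-\Omega(\sqrt n))$.

Let $A=A(\Sigma,N)$. The projection in the last step does not increase the distance to $J\theta\in D$. Since $0\in A$, some search point $x$ satisfies
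\[
n\|H^{1/2}(x-J\theta)\|^2\le\dist(Y,A)^2\le\|Y\|^2 .
\]
When $\|Y\|\le n^{1/4}$, Eq.~\eqref{eq:taylor} gives $ASR_n\le(1+o(1))\dist(Y,A)^2/n$. The exceptional events contribute $o(n^{-3})$ to the expectation, since $F$ is bounded. By Lemma~\ref{lem:quant}(b), Eq.~\eqref{eq:det} and the uniform continuity of $\Psi$,
\[
n^{1+2/d}\,\E_\theta[ASR_n]\le(1+\e)(1+2\e)\frac{\Gamma_d\Psi(\theta)}{t(1-t)^{2/d}}+o(1).
\]
The fraction equals $C_d\Psi(\theta)$. Letting $\e\to0$ slowly with $n$ proves (ii).

The claim for a prior follows from (i) and (ii). For the worst case, apply (i) to densities concentrated near a maximizer of the continuous function $\Psi$. \qed

\subsection*{Proof of Theorem~\ref{thm:smooth}}

\begin{lemma}[A hidden optimum]\label{lem:hidden}
Let $u$ be uniform in a cube of side $a$. Suppose that $F_u(x)-\min F_u\ge\phi(\|x-u\|)$, where $\phi\ge0$ is nondecreasing. Suppose also that $|F_u-F'|\le n^{-1/2}$ everywhere, for one function $F'$ not depending on $u$. Then every algorithm satisfies
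\[
\E[ASR_n]\ge\frac1{4\mathrm e}\,\phi\bigl(an^{-1/d}/4\bigr).
\]
\end{lemma}
\begin{proof}
When evaluations come from $F'$, the search points are independent of $u$. One of them is within $an^{-1/d}/4$ of $u$ with probability at most $n(n^{-1/d}/2)^d\le1/2$. Apply Lemma~\ref{lem:change}, with $v=1$, to the complementary event.
\end{proof}

\paragraph{Lower bound.} We use the usual localized perturbation of a quadratic~\cite{PT,APT,Zhang}, with a continuous parameter. Move the origin to the centre of $D$. Let $\chi$ be smooth, compactly supported, and equal to $1$ on the unit ball. Put $h=n^{-1/(2\beta)}$ and, for a small constant $\eta>0$,
\[
F_u(x)=\|x\|^2-2\langle u,x\rangle\chi(x/h),\qquad u\in[-\eta h^{\beta-1},\eta h^{\beta-1}]^d .
\]
The perturbation equals $-2h\sum_iu_i\chi_i(x/h)$, where the functions $\chi_i(y)=y_i\chi(y)$ are smooth with compact support. By scaling, it is $O(\eta h^\beta)$, its Hessian is $O(\eta h^{\beta-2})$, and its Taylor remainder is $O(\eta\|z-x\|^\beta)$. The Taylor remainder of $\|x\|^2$ is $\|z-x\|^2$ if $\beta=2$, and zero otherwise.

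For $\eta$ small, we thus have $I\preceq\nabla^2F_u\preceq3I$ and $|F_u(x)-\|x\|^2|\le h^\beta=n^{-1/2}$. Also $u\in D$ and $\|u\|<h$, so $\nabla F_u(u)=0$. Hence $F_u\in\mathcal S_\beta$, with optimum $u$. Lemma~\ref{lem:hidden}, with $\phi(r)=r^2/2$ and $a=2\eta h^{\beta-1}$, gives the lower bound.

\paragraph{Upper bound.} We use Theorem~3.1 of~\cite{APT}, with constraint set $D$ and gradient bound $3\sqrt d$. It provides an algorithm whose expected $SR$ after $m$ evaluations is $O(m^{-(\beta-1)/\beta})$, uniformly over $\mathcal S_\beta$. By strong convexity, its output after at most $n/10$ evaluations has mean squared distance at most $r^2$ to $x^*$, for a known $r$ with $r^2=O(n^{-(\beta-1)/\beta})$.

Run it five times independently, and let $\hat x$ be the coordinatewise median of the outputs. If $\|\hat x-x^*\|_\infty>sr$, at least three outputs are farther than $sr$ from $x^*$. Markov's inequality gives
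\[
\PP(\|\hat x-x^*\|_\infty>sr)\le10s^{-6}.
\]
As in Pierce's bound in quantization (see~\cite{GL}), evaluate the union of the grids
\[
\Grid\bigl(\hat x+[-2^jr,2^jr]^d,\ n2^{-j-3}\bigr),\qquad j\ge0 .
\]
Those with $n2^{-j-3}<1$ reduce to $\{\hat x\}$, so the union has at most $n/4+1$ points. The first of these boxes to contain $x^*$ has index $j$ with probability $O(64^{-j})$. In that case, Eq.~\eqref{eq:grid} and the Lipschitz gradient give
\[
ASR_n\le6d\,4^jr^2(n2^{-j-3})^{-2/d}=O(16^jr^2n^{-2/d}).
\]
Summing over $j$ gives $\E[ASR_n]=O(r^2n^{-2/d})$. \qed

\subsection*{Proof of Theorem~\ref{thm:convex}}

\paragraph{Lower bound.} Apply Lemma~\ref{lem:hidden} to $F_u(x)=\|x-u\|/\sqrt{dn}$, with $u$ uniform in $D$ and $F'=0$.

\paragraph{The algorithm.} Let $\BB$ be the closed unit ball and $\eta=(8d)^{-2}$. Fix a finite set $W$ on the sphere of radius $1/4$ whose convex hull $P$ contains $\frac{1-\eta}4\BB$. Put
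\[
L=\lceil3d(4d)^d\log n\rceil,\qquad m=\Bigl\lfloor\frac n{2L(|W|+1)}\Bigr\rfloor,\qquad\delta=\sqrt{\frac{6\log n}m}.
\]
Thus $\delta=O(n^{-1/2}\log n)$. Start from $K=D$ and perform at most $L$ rounds of the following steps.
\begin{enumerate}
\item Choose affine coordinates in which $\BB\subset K\subset d\BB$. They exist by John's theorem.
\item Evaluate each point of $W\cup\{0\}$ exactly $m$ times, and call the averages $\hat F$. Let $v$ maximize $\hat F$ over $W$.
\item If $\hat F(v)-\hat F(0)>4\delta/\eta$, \emph{cut}: replace $K$ by $K\cap\{x:\langle4v,x\rangle\le1/2\}$. Otherwise \emph{stop}, and evaluate $\lfloor n/2\rfloor$ independent uniform points of $K$.
\end{enumerate}
This uses at most $n$ evaluations. Given the past, each average errs by more than $\delta$ with probability at most $2n^{-3}$. So all averages are within $\delta$ of the true values, except on an event that contributes $O(n^{-2})$ to $\E[ASR_n]$. We assume they are. In each round write $\bar F=\max_WF=\max_PF$. Then $F(v)\ge\bar F-2\delta$.

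\paragraph{A cut removes only points worse than $v$.} At a cut, $\bar F-F(0)>2\delta/\eta$. By convexity, on $(1-\eta)P$,
\[
F\le\bar F-\eta(\bar F-F(0))<\bar F-2\delta\le F(v).
\]
Since $v$ is interior to $D$, $F$ has a subgradient at $v$, and it is nonzero by the last inequality. Let $b$ be its unit direction. Then $\langle b,x-v\rangle<0$ on $(1-\eta)P$, which contains $\frac{(1-\eta)^2}4\BB$. Hence $\langle b,4v\rangle>1-2\eta$, and $\|b-4v\|\le2\sqrt\eta=1/(4d)$.

A removed point $x$ has $\|x\|\le d$, so $\langle b,x\rangle>\frac12-\frac14\ge\langle b,v\rangle$. Therefore $F(x)>F(v)$. In particular, a fixed optimum $x^*$ stays in $K$. The cut removes the open ball of radius $1/4$ centred at $3v$, so it multiplies the volume of $K$ by at most $1-(4d)^{-d}$.

\paragraph{If all $L$ rounds cut.} In the original coordinates, the final volume is at most $n^{-3d}$. The set $(1-n^{-2})x^*+n^{-2}D$ has volume $n^{-2d}$, and $F\le F(x^*)+n^{-2}$ on it. One of its points was removed in some round. The search point $v$ of that round is better still, so $ASR_n\le n^{-2}$.

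\paragraph{If the algorithm stops.} Then $\bar F\le F(0)+\Delta$, where $\Delta=6\delta/\eta$. Note that $\frac18\BB\subset P$. The point $y=-x^*/(8d)$ lies in $\frac18\BB$, and $0=(8d\,y+x^*)/(8d+1)$. Convexity gives
\[
F(0)-F(x^*)\le8d\,(F(y)-F(0))\le8d\Delta .
\]
So $F\le F(x^*)+9d\Delta$ on $\frac18\BB$, and $ASR_n\le9d\Delta$ because $0$ has been evaluated.

For $0<s\le1$, convexity gives $F\le F(x^*)+9d\Delta s$ on $(1-s)x^*+\frac s8\BB$. This set lies in $K$ and occupies at least a fraction $(s/(8d))^d$ of its volume. Taking the expectation over the final uniform points,
\[
\E[ASR_n\mid\text{rounds}]\le9d\Delta\int_0^1\exp\Bigl(-\lfloor n/2\rfloor\Bigl(\frac s{8d}\Bigr)^d\Bigr)ds=O(\delta\,n^{-1/d}).
\]
Adding the three contributions gives $\E[ASR_n]=O(n^{-1/2-1/d}\log n)$. \qed

\end{document}
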